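# On estimation and detection of smooth high-dimensional functions: an elementary proof of the sharp asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $n$ variables, lying in a Sobolev ball of fixed smoothness, is observed in Gaussian white noise of level $\varepsilon\to0$. For $n\to\infty$ with $\log n=o(\log\varepsilon^{-1})$, Ingster and Suslina found the exact asymptotics of the minimax square risk and the sharp separation rates in the two zones $n\ll\log\varepsilon^{-1}$ and $n\gg\log\varepsilon^{-1}$. They also showed that neither the risk nor the separation rates can tend to zero if $n$ grows at least as a power of $\varepsilon^{-1}$.

We give a short, self-contained proof of these results, with the same constants and assumptions. It uses a projection estimator, an unweighted $\chi^2$-test, the uniform prior on the vertices of a cube, and rough bounds for the number of lattice points in a ball. We also recover their asymptotics of the associated extreme problems, and treat the zone where $n/\log\varepsilon^{-1}$ has a finite positive limit.

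*Key words:* high-dimensional estimation, signal detection, sharp separation rates, Sobolev norms, lattice points.

## 1 Statement of the problem

Let $f\in L_2([0,1]^n)$ be observed in Gaussian white noise of level $\varepsilon$. In the real tensor product Fourier basis the observations are
$$X_l=\theta_l+\varepsilon\xi_l,\qquad l\in\mathbb Z^n,$$
where $\theta_l$ are the coefficients of $f$ and $\xi_l$ are independent standard Gaussian variables. The Sobolev ball, and the part of it separated from zero, are
$$\Theta=\Big\{\theta\in\ell^2:\ \sum_l c_l^2\theta_l^2\le1\Big\},\qquad \Theta(r)=\{\theta\in\Theta:\ \|\theta\|\ge r\},$$
with $c_l$ given in Section 2.1. Limits are taken as $\varepsilon\to0$, and both $n$ and $r>0$ may depend on $\varepsilon$. We write $L=\log\varepsilon^{-1}$.

In the estimation problem the quantity of interest is the minimax risk
$$R^2=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$
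In the detection problem it is the minimax error probability
$$\gamma=\inf_\psi\Big(\mathbb E_0\psi+\sup_{\theta\in\Theta(r)}\mathbb E_\theta(1-\psi)\Big),$$
where $\psi$ runs over all tests. A family $r^*$ gives *sharp separation rates* if $\gamma\to0$ whenever $\liminf r/r^*>1$, and $\gamma\to1$ whenever $\limsup r/r^*<1$.

For $n=1$, the exact asymptotics of $R$ are due to Pinsker [14], the separation rates to Ingster [6], and the exact asymptotics of $\gamma$ to Ermakov [5]. The case $n\to\infty$ was solved by Ingster and Suslina [9]. All numbers quoted from their work refer to that preprint; we have not compared it with the journal version [10].

The proof in [9] starts from Pinsker's theorem and from the Gaussian asymptotics of $\gamma$ [5, 8]. These reduce the questions to two extreme problems, whose solutions are ratios of weighted lattice sums. For $n\ll L$ the sums are compared with integrals of enveloping functions. For $n\gg L$ they are evaluated by an exponential change of measure and a central limit theorem for triangular arrays.

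Our aim is to show that the asymptotics of $R$ and the sharp rates need none of these steps. Put
$$N(T)=\#\{l:\ c_l\le T\},\qquad B_\kappa(T)=(\varepsilon T)^\kappa N(T),\qquad \kappa=2,4 .$$
Elementary arguments bound $R$ in terms of $B_2$ and $\gamma$ in terms of $B_4$. In fixed dimension these bounds lose a constant factor. In the zones above, $B_\kappa$ passes from $0$ to $\infty$ while $T$ changes by a factor $1+o(1)$, so the loss disappears. For the same reason, the point of passage can be located from the first-order behaviour of $N^{1/n}$ or of $\log N$.

The individual tools are known.

- The cube prior and the $\chi^2$-test go back to Assouad [1] and Ingster [6]; see [2] for non-asymptotic versions.
- The closest argument we know is in Ingster and Sapatinas [7, Section 3]. They bound testing errors in regression through $N$. They deduce rates when $N(\lambda T)\asymp N(T)$, and exact asymptotics when $N$ varies slowly. We use the opposite case, in which $N$ varies rapidly.
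- High-dimensional problems of this kind are studied further in [11]. A count of frequencies also gives the order of the risk on the Boolean cube [3].
- Kühn, Mayer and Ullrich [12] found the same zones for approximation numbers, up to constant factors.
- Comparing lattice points with unit cubes is Gauss's method, also used in [9, 12]. Counting them by a generating function follows [4, 13].

What we add is the observation that these tools already give the exact constants.

Section 2 contains the statements. The main result, Theorem 2, is proved in Section 3. Section 4 deals with the finer asymptotics of the extreme problems, and Section 5 with the zone $n\asymp L$.

## 2 Main results

### 2.1 Sobolev semi-norms

Fix $\sigma>0$ and $p>0$, and set
$$c_l=(2\pi|l|_p)^\sigma,\qquad |x|_p=\Big(\sum_{k=1}^n|x_k|^p\Big)^{1/p},\qquad q=\min(1,p).$$
The two semi-norms of [9], numbered (11) and (12) there, are the cases $p=2\sigma$ and $p=2$. We treat them together. Let
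$$W_n=\frac{\Gamma^n(1+1/p)}{\pi^n\,\Gamma(1+n/p)},\qquad w_n=\frac{\Gamma(1+1/p)}{\pi}\Big(\frac{pe}{n}\Big)^{1/p}.$$
By Dirichlet's formula, the ball $\{x\in\mathbb R^n:(2\pi|x|_p)^\sigma\le T\}$ has volume $W_nT^{n/\sigma}$. By Stirling's formula, as $n\to\infty$,
$$W_n\sim(2\pi n/p)^{-1/2}w_n^n,\qquad\text{and so}\qquad W_n^{1/n}\sim w_n .$$

### 2.2 Extreme problems

Several results of [9] are stated for the quantities
$$E^2=\sup_{\theta\in\Theta}\sum_l\frac{\varepsilon^2\theta_l^2}{\varepsilon^2+\theta_l^2},\qquad u^2=\inf_{\theta\in\Theta(r)}\frac1{2\varepsilon^4}\sum_l\theta_l^4,$$
and for the cut-off levels $T_E,T_u>0$ of the extreme sequences. These levels solve
$$\varepsilon^2\sum_l c_l(T_E-c_l)_+=1,\qquad \sum_l(r^2c_l^2-1)(T_u^2-c_l^2)_+=0. \tag{1}$$
Each left side is continuous in the level. It lies below the right side for small levels and above it for large ones, so roots exist. Any choice of roots will do below.

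The statistical meaning of $E$ and $u$ comes from classical theory [14, 5, 8], recalled in [9, Theorems 1, 2]: $R\sim E$, and $\gamma=2\Phi(-u/2)+o(1)$ if $r\to0$. Here $\Phi$ is the standard Gaussian distribution function. We do not reprove these two general facts, and no proof below uses them.

Take $\kappa=2$ for estimation and $\kappa=4$ for detection, and set
$$y_l=(c_l/T)^{\kappa/2},\qquad A_j=\sum_l(1-y_l)_+^j,\qquad j=1,2 .$$
Note that $A_1-A_2=\sum_l y_l(1-y_l)_+$.

**Proposition 1.** *For $\kappa=2$, $T=T_E$,*
$$\varepsilon^2T^2(A_1-A_2)=1,\qquad E^2=\varepsilon^2A_1 . \tag{2}$$
*For $\kappa=4$, $T=T_u$,*
$$(rT)^{-2}=1-A_2/A_1,\qquad u^2=\tfrac12(r/\varepsilon)^4A_2/A_1^2 . \tag{3}$$

**Proof.** The first equalities restate (1).

For (2), observe that
$$\frac{\varepsilon^2\theta_l^2}{\varepsilon^2+\theta_l^2}=\min_t\big(\varepsilon^2t^2+(1-t)^2\theta_l^2\big)\le\varepsilon^2(1-y_l)_+^2+y_l^2\theta_l^2 .$$
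Summation gives $E^2\le\varepsilon^2A_2+T^{-2}=\varepsilon^2A_1$. This value is approached in $\Theta$ by taking $\theta_l^2=\varepsilon^2(1/y_l-1)_+$ for $l\ne0$ and letting $\theta_0\to\infty$.

For (3), every $\theta\in\Theta(r)$ satisfies $\sum_l(1-y_l)_+\theta_l^2\ge r^2-T^{-2}=r^2A_2/A_1$. The Cauchy–Schwarz inequality gives $\sum_l\theta_l^4\ge r^4A_2/A_1^2$. Equality holds at the point $\theta_l^2=r^2(1-y_l)_+/A_1$ of $\Theta(r)$. $\square$

### 2.3 Sharp asymptotics for fixed $n$

**Theorem 1** ([9, Theorems 3, 4]). *Let $n$ be fixed. Then $T_E^2E^2\to1+2\sigma/n$ and*
$$E\sim\Big(\frac{\sigma W_n}{\sigma+n}\,(1+2\sigma/n)^{n/2\sigma}\,\varepsilon^2\Big)^{\sigma/(2\sigma+n)} . \tag{4}$$
*If $r\to0$, then*
$$r^2T_u^2\sim1+4\sigma/n,\qquad u^2\sim\frac{1+2\sigma/n}{W_n\,(1+4\sigma/n)^{1+n/2\sigma}}\;r^{4+n/\sigma}\varepsilon^{-4}. \tag{5}$$

### 2.4 Sharp asymptotics for $n\to\infty$

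Define $\rho_\kappa$, $\kappa=2,4$, in two zones.

**(A)** If $n\to\infty$ and $n=o(L)$, put
$$\rho_\kappa=w_n^\sigma\,\varepsilon^{\kappa\sigma/(\kappa\sigma+n)} .$$

**(B)** If $n/L\to\infty$ and $\log n=o(L)$, put
$$\rho_\kappa=(2\pi)^{-\sigma}\Big(\frac{\log n-\log L}{\kappa L}\Big)^{\sigma/p}.$$

**Theorem 2** ([9, Theorems 5, 6, 7(2), 8]).

1. *Under (A) or (B), $R\sim E\sim T_E^{-1}\sim\rho_2$.*
2. *Under (A) or (B), $\rho_4$ gives sharp separation rates.*
3. *Let $\liminf\,(\log n)/L>b>0$. Put $k=\lfloor4/b\rfloor+1$ and $r_0=(2\pi)^{-\sigma}k^{-\sigma/p}$. Then $\liminf R\ge r_0$, and $\gamma\to1$ whenever $\limsup r<r_0$.*

We have
$$w_n^\sigma=\Big(\frac{\Gamma(1/2\sigma)}{2\pi\sigma}\Big)^\sigma\Big(\frac{2\sigma e}{n}\Big)^{1/2}\ \text{ for }p=2\sigma,\qquad w_n^\sigma=\Big(\frac e{2\pi n}\Big)^{\sigma/2}\ \text{ for }p=2 .$$
Thus $\rho_2$ and $\rho_4$ reproduce formulas (32)–(35) and (38)–(41) of [9].

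**Theorem 3** ([9, Theorem 7(1)]). *Let $n\to\infty$, $\log u=o(n)$ and $\limsup\,(n\log L)/L<4q$. Then (5) holds, that is,*
$$T_u\sim r^{-1},\qquad u^2\sim e^{-2}\,W_n^{-1}\,r^{4+n/\sigma}\varepsilon^{-4}.$$

The bound $4q$ equals $\min(4,8\sigma)$ for $p=2\sigma$ and $4$ for $p=2$, as in [9].

The zone between (A) and (B) is not covered in [9]. To describe it, set for $h>0$
$$Z(h)=\sum_{j\in\mathbb Z}e^{-h|j|^p},\qquad \mu(h)=-Z'(h)/Z(h),\qquad S(h)=h\mu(h)+\log Z(h).$$

**Theorem 4.** *Let $n/L\to\beta\in(0,\infty)$. The equation $S(h)=\kappa/\beta$ has a unique root $h_\kappa$, and the conclusions of parts 1 and 2 of Theorem 2 hold with*
$$\rho_\kappa=(2\pi)^{-\sigma}\big(n\mu(h_\kappa)\big)^{-\sigma/p}.$$
*Consequently, sharp separation rates exist whenever $n\to\infty$ and $\log n=o(L)$.*

## 3 Proof of Theorem 2

### 3.1 Bounds for the risk and the error probability

**Lemma 1.** *Let $\varepsilon,r,T>0$ and $n$ be arbitrary, and write $B_\kappa=B_\kappa(T)$.*

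(i) *Both $T^2R^2$ and $T^2E^2$ lie between $1-B_2^{-1/2}$ and $1+B_2$.*

(ii) *If $rT\le1$, then $\gamma\ge1-\frac12\big(e^{1/(2B_4)}-1\big)^{1/2}$.*

(iii) *If $rT>1$ and $z=B_4/(r^2T^2-1)^2$, then $\gamma\le16(z+\sqrt z)$ and $u^2\ge1/(2z)$.*

**Proof.** Let $\mathcal N=\{l:c_l\le T\}$ and $N=N(T)\ge1$.

*Upper bounds for $R$, $E$ and $\gamma$.* For $\theta\in\Theta$ we have $\sum_{l\notin\mathcal N}\theta_l^2\le T^{-2}$. Hence the estimator $\hat\theta_l=X_l\mathbf 1_{\{l\in\mathcal N\}}$ has risk at most $\varepsilon^2N+T^{-2}=T^{-2}(1+B_2)$. The same bound holds for $E^2$, because each term of its sum is at most $\min(\varepsilon^2,\theta_l^2)$.

Let $rT>1$. The statistic $Q=\sum_{l\in\mathcal N}(\varepsilon^{-2}X_l^2-1)$ has mean $\Delta=\varepsilon^{-2}\sum_{l\in\mathcal N}\theta_l^2$ and variance $2N+4\Delta$. On $\Theta(r)$,
$$\Delta\ge\Delta_0:=\varepsilon^{-2}(r^2-T^{-2}),\qquad\text{and}\qquad N/\Delta_0^2=z .$$
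Reject the null hypothesis when $Q>\Delta_0/2$. By Chebyshev's inequality, the type I error is at most $8z$. The type II error is at most
$$4(2N+4\Delta)/\Delta^2\le8z+16/\Delta_0\le8z+16\sqrt z .$$
Also, the Cauchy–Schwarz inequality gives $\varepsilon^{-4}\sum_l\theta_l^4\ge\Delta^2/N\ge1/z$ on $\Theta(r)$. This proves (iii).

*Lower bounds for $R$, $E$ and $\gamma$.* Put $a=1/(T\sqrt N)$ and $v=a/\varepsilon=B_2^{-1/2}$. Let $\theta_l=\pm a$ for $l\in\mathcal N$, with independent equiprobable signs, and let $\theta_l=0$ otherwise. Every such $\theta$ lies in $\Theta$ and has norm $1/T$.

Let $\varphi_\pm$ be the Gaussian densities with means $\pm a$ and variance $\varepsilon^2$. Fix $l\in\mathcal N$ and condition on the other observations, which are independent of $(\theta_l,X_l)$. Since $(g-a)^2+(g+a)^2\ge2a^2$, any estimator $g$ of $\theta_l$ has Bayes risk
$$\frac12\int\big((g-a)^2\varphi_++(g+a)^2\varphi_-\big)\ge a^2\int\min(\varphi_+,\varphi_-)=2a^2\Phi(-v)\ge a^2(1-v).$$
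Summing over $\mathcal N$ gives $T^2R^2\ge1-v$. Substituting one of these $\theta$ into the definition of $E$ gives $T^2E^2\ge1/(1+v^2)\ge1-v$. This proves (i).

If $rT\le1$, the prior is supported on $\Theta(r)$. The likelihood ratio of the mixture to the null law is $\Lambda=\prod_{l\in\mathcal N}e^{-v^2/2}\cosh(vX_l/\varepsilon)$, and
$$\mathbb E_0\Lambda^2=\cosh^N(v^2)\le e^{Nv^4/2}=e^{1/(2B_4)} .$$
Now (ii) follows from $\gamma\ge1-\frac12\mathbb E_0|\Lambda-1|\ge1-\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$. $\square$

Call a positive family $\rho$ *$\kappa$-critical* if, for every fixed $\lambda>0$,
$$B_\kappa(\lambda/\rho)\to0\ \text{ when }\lambda<1,\qquad B_\kappa(\lambda/\rho)\to\infty\ \text{ when }\lambda>1 .$$

**Corollary 1.** *If $\rho$ is $2$-critical, then $R\sim E\sim T_E^{-1}\sim\rho$. If $\rho$ is $4$-critical, it gives sharp separation rates.*

**Proof.** Apply Lemma 1 with $T=\lambda/\rho$.

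Let $\rho$ be $2$-critical. Part (i) gives $\limsup R/\rho\le1/\lambda$ for every $\lambda<1$, and $\liminf R/\rho\ge1/\lambda$ for every $\lambda>1$. Hence $R\sim\rho$, and likewise $E\sim\rho$.

For the level $T_E$, (2) gives $T_E\ge1/E$. If $T_E\ge\lambda^2/\rho$ along a sequence, with $\lambda>1$, then (2) gives
$$E^2\ge\varepsilon^2(1-1/\lambda)N(\lambda/\rho)=(1-1/\lambda)\lambda^{-2}\rho^2B_2(\lambda/\rho)\gg\rho^2,$$
a contradiction. So $T_E\sim1/\rho$.

Let $\rho$ be $4$-critical. If $\limsup r/\rho<1$, choose $\lambda>1$ with $rT\le1$ eventually. Then (ii) gives $\gamma\to1$. If $\liminf r/\rho>1$, choose $\lambda<1$ with $\liminf rT>1$. Then (iii) gives $\gamma\to0$. $\square$

### 3.2 Lattice points

The number $N(T)$ counts the $l\in\mathbb Z^n$ with $|l|_p^p\le H$, where
$$H=H(T)=\big(T^{1/\sigma}/2\pi\big)^p .$$
Put $\delta=\delta(T)=(n/H)^{q/p}$.

**Lemma 2.** *For all $n$ and $T>0$,*
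$$(1-\delta)_+^{n/q}\le\frac{N(T)}{W_nT^{n/\sigma}}\le(1+\delta)^{n/q}. \tag{6}$$
*If $1\le H\le n/2$, then, with $C$ depending only on $p$,*
$$(n/H)^{\lfloor H\rfloor}\le N(T)\le(n/H)^He^{CH}. \tag{7}$$

**Proof.** The function $|x|_p^q$ is subadditive. So for $x$ in the unit cube centred at $l$, the numbers $|x|_p^q$ and $|l|_p^q$ differ by at most $n^{q/p}=\delta H^{q/p}$. The unit cubes centred at the counted points have total volume $N(T)$. Their union lies in the $|\cdot|_p$-ball of radius $H^{1/p}(1+\delta)^{1/q}$. If $\delta<1$, it contains the ball of radius $H^{1/p}(1-\delta)^{1/q}$. Comparing volumes gives (6).

For (7), let $k=\lfloor H\rfloor$. Counting vectors with $k$ ones and $n-k$ zeros gives $N(T)\ge\binom nk\ge(n/k)^k\ge(n/H)^k$. On the other hand, for every $h>0$,
$$N(T)\le\sum_{l\in\mathbb Z^n}e^{h(H-|l|_p^p)}=e^{hH}Z(h)^n . \tag{8}$$
Take $e^{-h}=H/n\le1/2$. Then $Z(h)\le1+CH/n$ with $C=2\sum_{j\ge1}2^{1-j^p}$, and the upper bound follows. $\square$

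### 3.3 The three zones

By Corollary 1, parts 1 and 2 of Theorem 2 follow once $\rho_\kappa$ is shown to be $\kappa$-critical. Fix $\lambda>0$ and put $T=\lambda/\rho_\kappa$.

*Zone (A).* Since $w_n^{-p}\asymp n$, we have
$$\delta(T)\asymp\exp\Big(-\frac{q\kappa L}{\kappa\sigma+n}\Big)\to0 . \tag{9}$$
Hence (6) gives $N(T)^{1/n}\sim w_nT^{1/\sigma}$. As $\log w_n=O(\log n)$,
$$B_\kappa(T)^{1/n}\sim\varepsilon^{\kappa/n}\,w_n\,T^{1/\sigma+\kappa/n}=\lambda^{1/\sigma+\kappa/n}\,w_n^{-\kappa\sigma/n}\to\lambda^{1/\sigma}. \tag{10}$$
Since $n\to\infty$, the family $\rho_\kappa$ is $\kappa$-critical.

*Zone (B).* Put $D=\log(n/L)$, so that $D\to\infty$ and $D=o(L)$. Then
$$H=\lambda^{p/\sigma}\kappa L/D\to\infty,\qquad \log(n/H)=D+\log D+O(1)\sim D .$$
Hence (7) gives $\log N(T)\sim HD=\lambda^{p/\sigma}\kappa L$. Since $\log T=O(\log L)$,
$$L^{-1}\log B_\kappa(T)\to\kappa(\lambda^{p/\sigma}-1).$$
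Again $\rho_\kappa$ is $\kappa$-critical.

*Part 3.* Take $T=1/r_0$, so that $H=k$. Eventually $n\ge\varepsilon^{-b}$, and (7) gives
$$B_\kappa(T)\ge T^\kappa k^{-k}\varepsilon^{\kappa-bk}\to\infty,\qquad\kappa=2,4 .$$
Parts (i) and (ii) of Lemma 1 give the two claims. $\square$

**Remark 3.1.** Under (A) or (B), the projection estimator with cut-off $T=\lambda_\varepsilon/\rho_2$ is asymptotically minimax, provided $\lambda_\varepsilon\uparrow1$ slowly enough that $B_2(T)\to0$. In these zones Pinsker's weights therefore give no first-order gain.

## 4 Proof of Theorems 1, 3

Both theorems follow from Proposition 1 and the next lemma, in which $n$ may be fixed or may vary.

**Lemma 3.** *Let $n\,\delta(T)\to0$, and put $\nu=2n/(\kappa\sigma)$. Then*
$$A_1\sim\frac{W_nT^{n/\sigma}}{\nu+1},\qquad\frac{A_2}{A_1}\sim\frac2{\nu+2}. \tag{11}$$

**Proof.** Let $G_j$ be the probability measure on $[0,1]$ with density $j(1-s)^{j-1}$. Summing the identity $(1-y_l)_+^j=\int\mathbf 1_{\{y_l\le s\}}\,dG_j(s)$ over $l$ gives
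$$A_j=\int_0^1N(Ts^{2/\kappa})\,dG_j(s).$$

Fix $s_0\in(0,1/2)$. On $[s_0,1]$ we have $\delta(Ts^{2/\kappa})=O(\delta(T))$. So (6) gives $N(Ts^{2/\kappa})\sim W_nT^{n/\sigma}s^\nu$, uniformly on this interval.

Both of these functions of $s$ are nonnegative and nondecreasing. Therefore $[0,s_0]$ contributes at most a fraction $G_j([0,s_0])\le2s_0$ to the integral of either. Since $s_0$ is arbitrary, $A_j\sim W_nT^{n/\sigma}\int s^\nu\,dG_j$. The last integral is $1/(\nu+1)$ for $j=1$ and $2/((\nu+1)(\nu+2))$ for $j=2$. $\square$

### 4.1 Estimation problem

Let $n$ be fixed, $T=T_E$ and $\nu=n/\sigma$. By (1), $T\to\infty$, so Lemma 3 applies. From (2) and (11),
$$T^2E^2=\frac{A_1}{A_1-A_2}\to1+\frac2\nu,\qquad E^2\sim\frac{\varepsilon^2W_nT^\nu}{\nu+1}.$$
Eliminating $T$ gives $E^{2+\nu}\sim\varepsilon^2W_n(1+2/\nu)^{\nu/2}/(\nu+1)$, which is (4).

### 4.2 Detection problem

Let $T=T_u$ and $\nu=n/2\sigma$, so that $\nu$ is bounded away from zero. Suppose first that $n\,\delta(T_u)\to0$. From (3) and (11),
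$$(rT)^{-2}=\frac{\nu+o(1)}{\nu+2}=\frac\nu{\nu+2}\Big(1+\frac{o(1)}\nu\Big).$$
This is the first relation in (5). Raising it to the power $\nu$ gives $T^{-n/\sigma}\sim r^{n/\sigma}(1+2/\nu)^{-\nu}$. Therefore
$$u^2=\frac{r^4}{2\varepsilon^4}\cdot\frac{A_2}{A_1}\cdot\frac1{A_1}\sim\frac{r^{4+n/\sigma}}{\varepsilon^4W_n}\cdot\frac{\nu+1}{\nu+2}\,(1+2/\nu)^{-\nu},$$
which is the second relation.

It remains to check that $n\,\delta(T_u)\to0$. By (3), $T_u>1/r$. This settles the case of fixed $n$ and $r\to0$, and completes the proof of Theorem 1.

The assumptions of Theorem 3 imply (A). Suppose that $r\ge4\rho_4$ along a sequence. Lemma 1(iii), at the level $1/(2\rho_4)$, gives $2u^2\ge1/B_4(1/(2\rho_4))$. By (10), the $n$-th root of the right side tends to $2^{1/\sigma}>1$. This contradicts $\log u=o(n)$.

Hence $T_u>1/(4\rho_4)$ eventually. Choose $K<4q$ such that $n\le KL/\log L$ eventually. Since $\delta$ is decreasing, (9) gives
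$$n\,\delta(T_u)=O\big(n\,e^{-4qL/(4\sigma+n)}\big)\le L^{1-4q/K+o(1)}\to0 .$$
This proves Theorem 3. $\square$

## 5 Proof of Theorem 4

Let $P_h$ be the law on $\mathbb Z$ with weights $e^{-h|j|^p}/Z(h)$. Under $P_h$, the variable $|j|^p$ has mean $\mu(h)$ and variance $-\mu'(h)>0$. So $S'(h)=h\mu'(h)<0$. Moreover, $S\ge\log Z\to\infty$ as $h\to0$. As $h\to\infty$, we have $Z(h)\to1$ and $h\mu(h)\to0$, so $S\to0$. Thus $h_\kappa$ exists and is unique.

Take $T=\lambda/\rho_\kappa$. Then $H=nx$ with $x=\lambda^{p/\sigma}\mu(h_\kappa)$, and
$$n^{-1}\log(\varepsilon T)^\kappa\to-\kappa/\beta=-S(h_\kappa).$$

If $\lambda<1$, then (8) gives $n^{-1}\log N(T)\le h_\kappa x+\log Z(h_\kappa)<S(h_\kappa)$. Hence $B_\kappa(T)\to0$.

If $\lambda>1$, choose $h<h_\kappa$ with $\mu(h)<x$. Then choose $\eta>0$ with $\mu(h)+\eta<x$ and $S(h)-h\eta>S(h_\kappa)$. By the law of large numbers, the set
$$\{l\in\mathbb Z^n:\ \big|n^{-1}|l|_p^p-\mu(h)\big|\le\eta\}$$
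has $P_h^{\otimes n}$-probability tending to one. Each of its points is counted by $N(T)$ and has probability at most $e^{-n(S(h)-h\eta)}$. So $\liminf n^{-1}\log N(T)>S(h_\kappa)$, and $B_\kappa(T)\to\infty$.

Thus $\rho_\kappa$ is $\kappa$-critical, and Corollary 1 applies.

Finally, assume only that $n\to\infty$ and $\log n=o(L)$. Define $r^*$ by $1/r^*=\inf\{T:B_4(T)\ge1\}$. Every sequence $\varepsilon\to0$ has a subsequence along which $n/L$ converges in $[0,\infty]$. Along this subsequence, one of the three families $\rho_4$ defined above is $4$-critical. Since $B_4$ is increasing, $r^*\sim\rho_4$ there, and so $r^*$ is $4$-critical there as well. Hence $r^*$ is $4$-critical, and it gives sharp separation rates by Corollary 1. $\square$
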